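\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cc}{\mathbf c}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Arbitrarily small H\"older rates for the optimal controls of the Navier-Stokes-$\alpha$ system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider velocity tracking for the three-dimensional Navier-Stokes-$\alpha$ model in a smooth bounded domain, with an $L^8(L^4)$ cost, a final observation, positive weights and no control constraints. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa studied the limit $\alpha\to0$ of its optimality system. We show that, for fixed data, global optimal solutions approach those of the Navier-Stokes problem at some H\"older rate. Our main result is that the exponent has no positive lower bound. For zero initial velocity and every integer $k\ge2$, we construct smooth solenoidal desired states for which the Navier-Stokes problem has a unique global optimal solution, while the optimal controls, states and adjoint states of the $\alpha$-model converge to it at the exact rate $\alpha^{2/(2k-1)}$. In these examples the optimal values differ by $O(\alpha^2)$. The domain, viscosity, final time and weights are arbitrary. The desired states depend on them and on $k$, and the distributed one depends on time.

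\noindent\textbf{Keywords:} Navier-Stokes-$\alpha$ model, velocity tracking, rate of convergence, degenerate minimizer.

\noindent\textbf{AMS Subject Classifications (2020):} 49K40, 49K20, 76D55, 35Q30.
\end{abstract}

\section{Introduction}
The Navier-Stokes-$\alpha$ system (NS-$\alpha$) describes an incompressible flow whose vorticity is transported by a velocity smoothed below a length $\alpha$. In a bounded domain $\Omega\subset\R^3$ with boundary $\Gamma$, and with $Q=\Omega\times(0,T)$, it reads
\begin{equation}\label{nsa}
\left\{\begin{array}{rcll}
v_t-\nu\Delta v-u\times(\nabla\times v)+\nabla p&=&f&\mbox{in }Q,\\
u-\alpha^2\Delta u+\nabla\pi&=&v&\mbox{in }Q,\\
{\rm div}\,u={\rm div}\,v&=&0&\mbox{in }Q,\\
u=v&=&0&\mbox{on }\Gamma\times(0,T),\\
u(0)&=&u_0&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
The case $\alpha=0$ is the Navier-Stokes system. For $\alpha>0$ the problem is globally well posed \cite{FHT,MS}, which makes it attractive as a state equation.

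When the force is fixed, the limit $\alpha\to0$ has been studied in some detail. Subsequential convergence to a weak solution is due to Foias, Holm and Titi \cite{FHT}. Rates of order $\alpha$, in one case up to a logarithm, are known for small periodic data in three dimensions \cite{Chen} and for two-dimensional flows \cite{CT,GR}.

Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV} proposed to use this limit in optimal control. They minimize, subject to (\ref{nsa}), the functional
\begin{equation}\label{J0}
J_0(u,f)=\frac{\gamma_u}2\int_0^T\|u(t)-u_d(t)\|_{L^4}^8\,dt+\frac{\gamma_T}2\|u(T)-u_T\|_{L^2}^2+\frac{\gamma_f}2\int_0^T\|f(t)\|_{L^2}^2\,dt,
\end{equation}
which Casas and Chrysafinos \cite{CC} had used for the Navier-Stokes system. They obtain optimal solutions and an optimality system, and they let $\alpha\to0$ in the adjoint equation, weakly and along a subsequence. A similar limit for steady second grade fluids is treated in \cite{Arada}. For later work on the control of NS-$\alpha$ we refer to \cite{Giang} and its bibliography.

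We ask how far the convergence in \cite{MOV} can be made quantitative. We take the most favorable setting: the boundary is smooth, the three weights are positive and the control is unconstrained. The answer has two parts. First, for fixed data, the global optimal solutions of NS-$\alpha$ lie within $C\alpha^\theta$ of the set of Navier-Stokes optimal solutions, for some $\theta>0$ (Theorem \ref{holder}). Second, no exponent works for all data. For $u_0=0$ and each $k\ge2$ there are smooth solenoidal $u_d=u_d(x,t)$ and $u_T$ such that the Navier-Stokes problem has exactly one optimal control $\bar f$, and the optimal controls of NS-$\alpha$ satisfy
\begin{equation}\label{intro}
f_\alpha=\bar f+\alpha^{2/(2k-1)}\big(f_*+o(1)\big)\quad\mbox{in }L^2(Q),\qquad f_*\ne0
\end{equation}
(Theorem \ref{main}). The states and adjoint states behave in the same way. The loss comes from the optimization alone, since for the fixed control $\bar f$ the two velocities differ by $O(\alpha^2)$ in $L^2(Q)$.

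Stability estimates in flow control are usually derived from a second-order or growth condition, which is assumed to hold at the optimal solution; see \cite{CC,DJNS} for such conditions. The closest negative results that we know concern nonuniqueness. Pighin \cite{Pighin} found semilinear tracking problems with several global minimizers. Christof and Hafemeyer \cite{CH} proved nonuniqueness and instability for a large class of non-affine control-to-state maps, provided a desired control may also be chosen. For (\ref{intro}) we need a global minimizer that is unique and degenerate of the prescribed order $2k$. We know of no earlier example of this kind for the Navier-Stokes equations.

Our construction starts from a polynomial in $2k-1$ variables and embeds it in the tracking problem. Oscillating and concentrating desired states produce convex terminal costs. A short, strong acceleration just before time $T$ produces a nonconvex one, through the convective term. Finally, a loop in the path of this acceleration ensures that the $\alpha$-model pushes the minimizer in its degenerate direction. We borrow the unfolding of the singularity $s^{2k}$ from singularity theory \cite{AGV}, and rapid switching from relaxed control theory \cite{Warga}. The use of large, fast controls to exploit the convective term is familiar from \cite{AS}.

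Section 2 collects notation and known estimates. Section 3 contains the H\"older upper bound. The degenerate optimal solutions are built in Section 4, and (\ref{intro}) is proved in Section 5.

\section{Preliminaries}
Throughout, $\Omega\subset\R^3$ is a bounded domain of class $C^\infty$ and $\nu,T,\gamma_u,\gamma_T,\gamma_f>0$. Dividing $J_0$ by $\gamma_f$, we assume $\gamma_f=1$.

Let $\cV$ be the space of smooth solenoidal fields with compact support in $\Omega$, and let $H$ and $V$ be its closures in $L^2$ and $H^1$. The Leray projector is $P$ and the Stokes operator is $A$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_Q$ for those of $L^2(Q)$. We abbreviate $L^p(0,T;Y)$ to $L^p(Y)$, and set
\[
\W=\{u\in L^2(D(A)):u_t\in L^2(H)\},\qquad X_p=\{u\in L^p(D(A)):u_t\in L^p(H),\ u(0)=0\},\qquad X=X_2.
\]
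The space $\W$ embeds continuously in $C([0,T];V)\cap L^4(L^\infty)$. It embeds compactly in $C([0,T];L^4)$ and in $L^p(V)$, $p<\infty$.

Polynomials on Banach spaces are always continuous. Convergence of polynomials means that the degrees are bounded and the convergence is uniform on bounded sets. All derivatives then converge as well. We use the polynomials
\[
Lu=u_t+\nu Au,\qquad B(u)=P(u\cdot\nabla u),\qquad N(u)=Lu+B(u),\qquad F(v)=\|v\|_{L^4}^8.
\]
Thus $F'(v)=8\|v\|_{L^4}^4|v|^2v$, $B'(u)w=B'(w)u$ and $B'(u)^*\lambda=-P[(\nabla\lambda+\nabla\lambda^{\top})u]$. For $\Lambda\in\cV$, the form $(\Lambda,B(v))=-(v\cdot\nabla\Lambda,v)$ is bounded on $H$. We also put
\[
b(u,v,\phi)=(\phi\cdot\nabla u-u\cdot\nabla\phi,v),\qquad \cD(u,\phi)=\langle Lu,A\phi\rangle+\int_0^Tb(u,Au,\phi)\,dt.
\]
The Sobolev and Agmon inequalities give
\begin{equation}\label{tri}
\|u\cdot\nabla\phi\|+\|\phi\cdot\nabla u\|\le C\|u\|_V\|\phi\|_V^{1/2}\|A\phi\|^{1/2}.
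\end{equation}
Hence $\cD$ is a polynomial on $\W\times L^2(D(A))$.

\begin{definition}
Let $\alpha\ge0$, $u_0\in V$ and $f\in L^2(Q)$. A solution of (\ref{nsa}) is a field $u\in\W$ with $u(0)=u_0$ and
\begin{equation}\label{weak}
\langle N(u),\phi\rangle+\alpha^2\cD(u,\phi)=\langle f,\phi\rangle\qquad\forall\phi\in L^2(D(A)).
\end{equation}
\end{definition}
For $\alpha>0$ this is the weak formulation of \cite{MOV}, because $Au+\Delta u$ is a gradient and $b(u,\cdot,\phi)$ vanishes on gradients. It has a unique solution $S_\alpha f$ \cite[Theorem 1]{MOV}. For $\alpha=0$ the solution $S_0f$ is unique when it exists.

The next lemma recalls standard facts. Part (a) is Serrin's criterion (see \cite{CC,Sohr}), part (b) follows from the usual energy estimates, and part (c) follows from \cite{dS,FM}.

\begin{lemma}\label{known}
(a) A weak solution of the Navier-Stokes system in $L^\infty(H)\cap L^2(V)\cap L^8(L^4)$, with $u_0\in V$ and $f\in L^2(Q)$, belongs to $\W$. There is an increasing function $K$ such that
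\[
\|u\|_\W\le K(\|u\|_{L^8(L^4)})\,\big(\|u(0)\|_V+\|N(u)\|_Q\big)\qquad\forall u\in\W.
\]
(b) For $u\in\W$, the map $N'(u):X\to L^2(H)$ is an isomorphism. Given $g\in L^1(L^2)$ and $g_T\in H$, the unique $\lambda\in L^2(H)$ with
\begin{equation}\label{adj}
\langle\lambda,N'(u)w\rangle=\langle g,w\rangle+(g_T,w(T))\qquad\forall w\in X
\end{equation}
solves $-\lambda_t+\nu A\lambda+B'(u)^*\lambda=Pg$, $\lambda(T)=g_T$. It satisfies
\[
\|\lambda\|_{C([0,T];H)\cap L^2(V)}\le C(\|g\|_{L^1(L^2)}+\|g_T\|),\qquad\|\lambda\|_\W\le C(\|g\|_Q+\|g_T\|_V),
\]
where $C$ depends on $u$ only through a bound for $\|u\|_{L^2(L^\infty)}$. The same holds for complex fields, with the products extended bilinearly.

(c) For $1<p<\infty$, the map $L:X_p\to L^p(H)$ is an isomorphism. For $p>5$ we have $X_p\subset C([0,T];D(A^{4/5}))$. Moreover, $D(A^{4/5})\subset H^{8/5}\subset L^\infty$ and $D(A^{1/5})=H\cap H^{2/5}$, and $P$ is bounded on $H^s$ for $0\le s\le1$.
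\end{lemma}

\begin{lemma}\label{coer}
Let $U$ be solenoidal with $\|U\|_{L^\infty(W^{1,\infty})}\le C_0$. If $w\in X$ satisfies
\[
\|N(w)+B'(U)w\|_Q^2+\int_0^TF(w)\,dt\le C_0\Big(1+\sup_t\|w(t)\|^2\Big),
\]
then $\|w\|_X\le C(C_0)$.
\end{lemma}
\begin{proof}
Put $g=N(w)+B'(U)w$. Testing with $w$ gives
\[
\sup_t\|w(t)\|^2+\|w\|_{L^2(V)}^2\le C(\|g\|_Q+\|w\|_Q)\|w\|_Q.
\]
Since $\|w\|_Q^8\le C\int_0^TF(w)\,dt$, the hypothesis and Young's inequality bound $\|g\|_Q$ and $\int_0^TF(w)\,dt$. Hence $\|w\|_{L^2(V)}$ and $\|N(w)\|_Q$ are bounded, and Lemma \ref{known}(a) applies.
\end{proof}

\section{A distributed control problem: Existence of a H\"older rate}
In this section $u_0\in V$, $u_d\in L^\infty(L^6)$ and $u_T\in H$. For $\alpha\ge0$ we consider the problem
\[
(P_\alpha)\qquad\mbox{minimize }J_0(u,f)\mbox{ over the pairs }(u,f)\in\W\times L^2(Q)\mbox{ that solve (\ref{nsa}).}
\]
Optimal always means globally optimal. Replacing $f$ by $Pf$ does not change the state, so we only use controls in $L^2(H)$. We set
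\[
j_\alpha(f)=J_0(S_\alpha f,f),\qquad\cJ(u)=J_0(u,N(u)).
\]
The functional $\cJ$ is a polynomial on $\W$. By Lemma \ref{known}(b), $S_0$ is analytic on an open set $\mathcal O\subset L^2(H)$, which contains $N(e^{-\nu tA}u_0)$. On this set $j_0=\cJ\circ S_0$ and
\begin{equation}\label{grad}
\nabla j_0(f)=f+\lambda_f,
\end{equation}
where $\lambda_f$ solves (\ref{adj}) with $u=S_0f$, $g=\frac{\gamma_u}2F'(u-u_d)$ and $g_T=\gamma_T(u(T)-u_T)$.

For $\alpha>0$, optimal solutions exist \cite[Theorem 5]{MOV}. As the control is unconstrained, the optimality condition in \cite[Theorem 6]{MOV} says that the adjoint state is $\lambda=-f$. By (\ref{grad}) the same holds for $\alpha=0$. Every statement below about optimal controls is therefore also a statement about adjoint states.

\begin{lemma}\label{expand}
Each point of $\mathcal O$ is the center of a ball $\mathcal B\subset\mathcal O$ on which, for small $\alpha$,
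\[
\|S_\alpha f-S_0f\|_Q\le C\alpha^2,\qquad|j_\alpha(f)-j_0(f)|\le C\alpha.
\]
If $u_T\in V$, then $r_\alpha=\alpha^{-2}(j_\alpha-j_0)$ is bounded in $C^2(\mathcal B)$. In that case $r_\alpha'(f)h\to r_0'(f)h$ for all $f\in\mathcal B$ and $h\in L^2(H)$, where
\[
r_0(f)=-\cD(S_0f,\lambda_f).
\]
\end{lemma}
\begin{proof}
Let $K_\alpha=(I+\alpha^2A)^{-1}$. Replacing $\phi$ by $K_\alpha\phi$ turns (\ref{weak}) into $N_\alpha(u)=K_\alpha f$, where
\[
\langle N_\alpha(u),\phi\rangle=\langle Lu+K_\alpha B(u),\phi\rangle+\alpha^2\int_0^Tb(u,Au,K_\alpha\phi)\,dt.
\]
By (\ref{tri}), the last term is at most $C\alpha^{1/2}\|u\|_\W^2\|\phi\|_Q$. Also, $u\cdot\nabla u$ has norm at most $C\|u\|_\W^2$ in $L^4(L^2)\cap L^{4/3}(H^1)\subset L^2(H^{1/2})$. Lemma \ref{known}(c) then gives $\|(I-K_\alpha)B(u)\|_Q\le C\alpha^{2/5}\|u\|_\W^2$. Thus $N_\alpha\to N$ as polynomials from $\W$ to $L^2(H)$.

We complexify the spaces and apply the inverse function theorem. The $K_\alpha$ are contractions that converge strongly to $I$. Hence, for small $\alpha$, the maps $S_\alpha$ extend to holomorphic, uniformly bounded maps from a fixed complex ball into $\W$, and they converge pointwise to $S_0$.

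Put $d=S_\alpha f-S_0f\in X$ and $u=(S_\alpha f+S_0f)/2$, so that $N'(u)d=N(S_\alpha f)-f$. For $g\in L^2(Q)$ and $g_T\in V$, equations (\ref{weak}) and (\ref{adj}) give
\begin{equation}\label{dual}
\langle g,d\rangle+(g_T,d(T))=-\alpha^2\cD(S_\alpha f,\lambda).
\end{equation}
Hence $\|d\|_Q+\|d(T)\|_{V'}\le C\alpha^2$, and $\|d(T)\|\le C\alpha$ by interpolation. The difference $j_\alpha(f)-j_0(f)$ equals the left side of (\ref{dual}) for
\[
g=\frac{\gamma_u}2\int_0^1F'(S_0f+sd-u_d)\,ds,\qquad g_T=\gamma_T(u(T)-u_T).
\]
These fields are bounded in $L^2(Q)$ and in $H$, which proves the first assertion. If $u_T\in V$, then (\ref{dual}) applies to them. It shows that $r_\alpha$ is uniformly bounded on the complex ball and converges pointwise to $r_0$. Cauchy's formula gives the remaining assertions on a smaller ball.
\end{proof}

The limit in \cite[Section 5]{MOV} is computed with the state held fixed. We need to follow the optimal pair as $\alpha$ varies, so we include the usual compactness argument.

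\begin{lemma}\label{compact}
The set $\cF$ of optimal controls of $(P_0)$ is nonempty and compact in $L^2(H)$. If $f_m$ is optimal for $(P_{\alpha_m})$ and $\alpha_m\to0$, then a subsequence of $(f_m)$ converges in $L^2(H)$ to a point of $\cF$.
\end{lemma}
\begin{proof}
We treat at the same time the case where $\alpha_m=0$ and $(f_m)$ is a minimizing sequence for $(P_0)$. In both cases $\limsup j_{\alpha_m}(f_m)\le\inf j_0$, by Lemma \ref{expand}. So $f_m$ is bounded in $L^2(H)$ and $u_m=S_{\alpha_m}f_m$ is bounded in $L^8(L^4)$. The energy identity bounds $u_m$ in $L^\infty(H)\cap L^2(V)$ and $\alpha_mu_m$ in $L^\infty(V)\cap L^2(D(A))$.

Let $\phi$ be a Stokes eigenfunction. By (\ref{tri}), the function $\alpha_m^2b(u_m,Au_m,\phi)$ is bounded in $L^2(0,T)$ and tends to zero in $L^1(0,T)$. By (\ref{weak}), $(u_m,\phi)$ is bounded in $H^1(0,T)$. Along a subsequence we therefore have $u_m\to u$ in $L^2(Q)$, $u_m(t)\rightharpoonup u(t)$ for every $t$, and $f_m\rightharpoonup f$.

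The limit $u$ is a weak solution of the Navier-Stokes system in $L^8(L^4)$, so $u=S_0f$. Each of the three terms of $J_0$ is weakly lower semicontinuous. Hence $f\in\cF$ and each term converges. In particular $\|f_m\|_Q\to\|f\|_Q$, so $f_m\to f$.
\end{proof}

\begin{theorem}\label{holder}
Let $u_0\in V$, $u_d\in L^\infty(L^6)$ and $u_T\in H$. There are $\theta,C,\alpha_0>0$, depending on the data, with the following property. If $0<\alpha<\alpha_0$ and $(u_\alpha,f_\alpha)$ is optimal for $(P_\alpha)$, then some optimal pair $(\bar u,\bar f)$ of $(P_0)$ satisfies
\[
\|u_\alpha-\bar u\|_Q+\|f_\alpha-\bar f\|_Q\le C\alpha^\theta.
\]
\end{theorem}
\begin{proof}
We reduce to finite dimensions as in \cite{Simon}. Let $\bar u$ be an optimal state. The form $\cJ''(\bar u)[w,w]$ is nonnegative on $X$. It is the sum of $\|N'(\bar u)w\|_Q^2$ and a form that is weakly sequentially continuous, by (\ref{tri}) and the compact embeddings of $\W$. So its kernel $E$ has finite dimension, and it is coercive on $E^\perp$.

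The implicit function theorem gives an analytic map $\pi:E\to E^\perp$, defined near $0$, such that for small $e\in E$ and $e'\in E^\perp$,
\[
\cJ(\bar u+e+e')\ge\varphi(e)+c\|e'-\pi(e)\|_X^2,\qquad\varphi(e):=\cJ(\bar u+e+\pi(e)).
\]
Since $\varphi$ is real analytic, the \L ojasiewicz inequality \cite{Loj} gives $q\ge2$ such that
\[
\varphi(e)-\varphi(0)\ge c\,\dist(e,\{\varphi=\varphi(0)\})^q\quad\mbox{near }0.
\]
The maps $N$ and $S_0$ are locally Lipschitz and $\cF$ is compact. After increasing $q$, we obtain $j_0(f)-\min j_0\ge c\,\dist(f,\cF)^q$ in a neighborhood of $\cF$.

By Lemma \ref{compact}, $f_\alpha$ lies in any such neighborhood for small $\alpha$. By Lemma \ref{expand}, $j_0(f_\alpha)\le\min j_0+C\alpha$. This proves the estimate for the controls with $\theta=1/q$. The estimate for the states follows from Lemma \ref{expand}.
\end{proof}

\section{Degenerate optimal solutions}
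From now on $u_0=0$, $k\ge2$ and $n=2k-1$. We will build a degenerate minimum of $\cJ$ through a finite chain of approximations. We first describe a degeneracy that survives each of them, after a small correction.

\subsection{Flat minima}
Let $Y$ be a Hilbert space, and let $\xi=(\xi_1,\dots,\xi_n):Y\to\R^n$ be a polynomial map with $\xi_1$ linear.

\begin{definition}\label{flat}
A polynomial $\Phi$ on $Y$ is $k$-flat with respect to $\xi$ if there is $\bar w$ with $\xi_1(\bar w)=1$ such that:
\begin{enumerate}
\item[(i)] Every minimizing sequence of $\Phi$ converges to $\bar w$.
\item[(ii)] $\Phi''(\bar w)$ is coercive on $\ker\xi_1$. For $s$ near $1$ we then denote by $\cc(s)$ the unique critical point near $\bar w$ of $\Phi|_{\{\xi_1=s\}}$.
\item[(iii)] The function $\varphi(s)=\Phi(\cc(s))$ satisfies $\varphi'(1)=\dots=\varphi^{(n)}(1)=0$ and $\varphi^{(2k)}(1)>0$.
\item[(iv)] The matrix $\big((\xi_i\circ\cc)^{(j)}(1)\big)_{1\le i,j\le n}$ is invertible.
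\end{enumerate}
We call $y=\cc'(1)$ the null direction.
\end{definition}
By the definition of $\cc$,
\begin{equation}\label{curve}
\Phi'(\cc(s))=\varphi'(s)\,\xi_1,\qquad\Phi''(\cc(s))\cc'(s)=\varphi''(s)\,\xi_1.
\end{equation}
In particular $\Phi''(\bar w)y=0$. Also $\xi_1(y)=1$.

We call a sequence $(\Phi_m)$ \emph{equicoercive} if, for every $C$, the union of the sets $\{\Phi_m\le C(1+|\xi|)\}$ is bounded.

\begin{lemma}\label{persist}
Let $Y=Y_1\oplus Y_2$, with closed summands and $Y_2\subset\ker\xi_1$. Let $R$ be a quadratic form that depends only on the $Y_2$-component and is coercive on $Y_2$. The case $Y_2=\{0\}$, $R=0$ is allowed. Suppose that $\Psi_m\to\Psi$, that $\Psi|_{Y_1}$ is $k$-flat, and that the polynomials $\Phi_m=\Psi_m+mR$ are equicoercive.

Then there are $a_m\to0$ in $\R^n$ such that $\Phi_m+a_m\cdot\xi$ is $k$-flat for large $m$. Its minimizer and null direction converge to those of $\Psi|_{Y_1}$.
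\end{lemma}
\begin{proof}
Let $\tilde\Psi$ vary near $\Psi$ in the Banach space of polynomials of a fixed maximal degree. The critical points $w=w_1+w_2$ of $\tilde\Psi+a\cdot\xi+R/t$ on $\{\xi_1=s\}$ are the solutions of
\[
(\tilde\Psi+a\cdot\xi)'(w)=0\ \mbox{ on }Y_1\cap\ker\xi_1,\qquad R'(w_2)+t(\tilde\Psi+a\cdot\xi)'(w)=0\ \mbox{ on }Y_2.
\]
These equations also make sense for $t=0$. At $w=\bar w$ and $(s,a,t,\tilde\Psi)=(1,0,0,\Psi)$, their linearization is triangular and invertible. We obtain a solution $\cc(s,a,t,\tilde\Psi)$ that is smooth in all its arguments. Its $Y_2$-component is $t$ times a smooth function. Hence the critical value $\varphi(s,a,t,\tilde\Psi)$ is smooth as well, and $\partial_a\varphi=\xi(\cc)$.

For $(a,t,\tilde\Psi)=(0,0,\Psi)$, these are the curve and the function attached to $\Psi|_{Y_1}$. By (iv) and the implicit function theorem, the equations $\partial_s^j\varphi|_{s=1}=0$, $1\le j\le n$, have a smooth solution $a(t,\tilde\Psi)$ with $a(0,\Psi)=0$. Put $a_m=a(1/m,\Psi_m)$ and $\tilde\Phi_m=\Phi_m+a_m\cdot\xi$, and let $\cc_m$ be the corresponding curve. Properties (iii) and (iv), and the convergence of $\cc_m(1)$ and $\cc_m'(1)$, follow by continuity.

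On a fixed neighborhood of $\bar w$, the Hessians of $\Psi_m+a_m\cdot\xi$ are bounded, and for large $m$ they are uniformly coercive on $Y_1\cap\ker\xi_1$. Adding $mR$ makes them uniformly coercive on $\ker\xi_1$. This gives (ii). By Taylor's formula, it also gives a ball $\mathcal B$ around $\bar w$, independent of $m$, on which
\begin{equation}\label{growth}
\tilde\Phi_m(w)-\tilde\Phi_m(\cc_m(1))\ge c\big(|s-1|^{2k}+\|w-\cc_m(s)\|_Y^2\big),\qquad s=\xi_1(w).
\end{equation}
We have $\tilde\Phi_m(\cc_m(1))\to\Psi(\bar w)$. Suppose that, along a subsequence, $w_m\notin\mathcal B$ and $\limsup\tilde\Phi_m(w_m)\le\Psi(\bar w)$. By equicoercivity $(w_m)$ is bounded, and so $R(w_m)\to0$. The $Y_1$-components of $w_m$ then form a minimizing sequence of $\Psi|_{Y_1}$. Thus $w_m\to\bar w$, a contradiction. Together with (\ref{growth}), this proves (i).
\end{proof}

\begin{lemma}\label{poly}
There is a polynomial on $\R^n$ of the form
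\[
p_*(x)=\sum_{j=1}^Ml_j(x)^4+q(x)
\]
that is $k$-flat with respect to $\xi(x)=x$. Here $\deg q\le2$, and the $l_j$ are affine functions whose linear parts span the dual of $\R^n$.
\end{lemma}
\begin{proof}
By Descartes' rule of signs, a nonzero polynomial with at most $n+1$ monomials cannot vanish to order $n+1$ at $s=1$. So the matrix of the first $n$ derivatives of $s,s^2,s^4,\dots,s^{2^{n-1}}$ at $s=1$ is invertible. We can therefore choose $a\in\R^n$ such that
\[
p(s)=s^{2^{n+1}}+\sum_{i=1}^na_is^{2^{i-1}}
\]
satisfies $p'(1)=\dots=p^{(n)}(1)=0$.

The polynomial $p-p(1)$ has at most $n+2$ monomials. By the same rule, its zero at $1$ has order exactly $n+1=2k$, it has no other positive zero, and its $n+2$ coefficients alternate in sign. As $n$ is odd, this gives $p(0)>p(1)$ and $a_1<0$. Hence $p(s)>p(|s|)$ for $s<0$, and $s=1$ is the only global minimizer of $p$.

We lower the degree by a chain of squarings, a device known from examples with large \L ojasiewicz exponents (cf.\ \cite{Kollar}). The polynomials
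\[
m\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2+x_n^4+a\cdot x
\]
increase with $m$, and for $m=1$ the quartic part is $\sum x_i^4$. So they are equicoercive. In the coordinates $s=x_1$, $r_i=x_{i+1}-x_i^2$, they reduce to $p(s)$ on $\{r=0\}$, and Lemma \ref{persist} applies with $R=|r|^2$. This change of coordinates is a diffeomorphism that preserves $x_1$, so it preserves $k$-flatness. We obtain a $k$-flat polynomial $p_1$ of degree four, with quartic part $\sum c_ix_i^4$, $c_i>0$.

Write the cubic part of $p_1$ as $\sum\mu_j^3$, with linear forms $\mu_j$. Up to terms of degree at most two,
\[
p_1+\epsilon\sum\mu_j^4=\sum c_ix_i^4+\epsilon\sum\Big(\mu_j+\frac1{4\epsilon}\Big)^4.
\]
Lemma \ref{persist}, with $Y_2=\{0\}$ and $\epsilon\to0^+$, completes the proof.
\end{proof}

\subsection{Terminal costs generated by the desired state}
For $Z\in\cV$ let $F_Z(v)=F(v+Z)+F(v-Z)-2F(Z)$, which is nonnegative by convexity. Let $\cK$ be the set of polynomials on $V$ that are limits of finite sums $\sum p_iF_{Z_i}$ with $Z_i\in\cV$, $p_i\ge0$ and $\sum p_i\to0$. It is a closed convex cone.

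\begin{lemma}\label{cone}
The cone $\cK$ contains
\begin{enumerate}
\item[(a)] $\|v\|_{L^4}^4$;
\item[(b)] $\int_\Omega\sigma|v|^2dx$, for every nonnegative $\sigma\in C(\overline\Omega)$;
\item[(c)] $C_\phi\|v\|^2+(\phi,v)^2$, for every continuous field $\phi$ on $\overline\Omega$ and a suitable constant $C_\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $Z_m\in\cV$ with $\|Z_m\|_{L^4}=1$ and supports shrinking to a point. Since $V\subset L^6$, we have $\|v\pm\rho Z_m\|_{L^4}^4\to\|v\|_{L^4}^4+\rho^4$ uniformly on bounded subsets of $V$. Hence $\rho^{-4}F_{\rho Z_m}\to4\|v\|_{L^4}^4+2\rho^{-4}F(v)$. Letting $\rho\to\infty$ proves (a).

For fixed $Z\in\cV$, the limit of $\rho^{-6}F_{\rho Z}$ as $\rho\to\infty$ shows that $\cK$ contains
\begin{equation}\label{hess}
F''(Z)[v,v]=8\|Z\|_{L^4}^4\int_\Omega\big(|Z|^2|v|^2+2(Z\cdot v)^2\big)dx+32\,(|Z|^2Z,v)^2.
\end{equation}

We need a smooth solenoidal field $\zeta$, supported in the cube $(-\frac12,\frac12)^3$, with $\int|\zeta|^2\zeta\ne0$. Take $\zeta=\zeta_0+t\zeta_1$, where $\zeta_1\neq0$ and $\zeta_0$ equals a unit vector $e$ on the support of $\zeta_1$. The coefficient of $t^2$ in $\int|\zeta|^2\zeta\cdot e$ is $\int(|\zeta_1|^2+2(\zeta_1\cdot e)^2)>0$, so some $t$ works.

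Consider the $48$ fields $\zeta_O(x)=O\zeta(O^\top x)$, where $O$ is a signed permutation matrix. Let $\mathcal M$ be the convex hull of $0$ and the moments $\int(\zeta_O\otimes\zeta_O,\,|\zeta_O|^2\zeta_O,\,|\zeta_O|^4)$. Equal weights give a point $(m_2I,0,m_4)$ with $m_2,m_4>0$. Moving weight between $O$ and $-O$ changes only the middle entry, and the vectors $O\int|\zeta|^2\zeta$ span $\R^3$. Hence $(m_2I,m_3,m_4)\in\mathcal M$ for all small $m_3\in\R^3$.

Let $\mathbf m:\overline\Omega\to\mathcal M$ be continuous. Fill $\Omega$ with small cubes, and place in each either zero or a dilated copy of some $\zeta_O$, in the local proportions prescribed by $\mathbf m$. This gives uniformly bounded fields $Z_m\in\cV$ such that $(Z_m\otimes Z_m,|Z_m|^2Z_m,|Z_m|^4)\to\mathbf m$ weakly-$*$ in $L^\infty$. As $V\subset L^2$ is compact, the forms (\ref{hess}) converge uniformly on bounded subsets of $V$. For small $\epsilon$, the choice $\mathbf m=\epsilon\sigma\,(m_2I,0,m_4)$ gives (b), and the choice $\mathbf m=(m_2I,\epsilon\phi,m_4)$ gives (c).
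\end{proof}

Let $\cS$ be the linear span of those fields $F'(Z)$, $Z\in\cV$, that are themselves solenoidal. Since $F'$ is odd and homogeneous, every element of $\cS$ is a finite sum of such fields. We claim that
\begin{equation}\label{dense}
\mbox{the curl of any field in }C_c^\infty(\Omega)\mbox{ is a limit in }C_c^\infty(\Omega)\mbox{ of elements of }\cS.
\end{equation}
Indeed, let $Z=\chi(|x|^2)(-x_2,x_1,0)$, with a cutoff function $\chi\ge0$. Then
\[
|Z|^2Z=\curl(0,0,\psi),\qquad\psi(x)=\frac12\int_{x_1^2+x_2^2}^\infty\chi(r+x_3^2)^3\,r\,dr,
\]
and $\psi$ is a positive multiple of a mollifier. We translate, dilate and rotate $Z$. Mollifying each component of the given field and passing to Riemann sums proves (\ref{dense}).

\begin{lemma}\label{model}
There are a solenoidal $z\in C_c^\infty(Q)$, a field $\Lambda\in\cS$ and fields $g,\psi_1,\dots,\psi_n\in\cV$ such that
\begin{equation}\label{Phi}
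\Phi(w)=\frac12\|N(w)\|_Q^2+\frac{\gamma_u}2\int_0^TF(w-z)\,dt+\frac{\gamma_T}2\|w(T)\|^2+(g,w(T))+(\Lambda,B(w(T)))
\end{equation}
is $k$-flat on $X$ with respect to $\xi_i(w)=(\psi_i,w(T))$.
\end{lemma}
\begin{proof}
We ignore additive constants.

\emph{Step 1: a quadratic form with prescribed kernel.} Fix a ball $\omega\Subset\Omega$. Choose $e_1,\dots,e_M\in\cV$ with disjoint supports in $\omega$, zero third component and $\|e_j\|_{L^4}=1$. With the $l_j$ of Lemma \ref{poly}, write $\sum l_j(x)e_j=v_x-z_0$, where $x\mapsto v_x$ is linear and injective. Then
\begin{equation}\label{embed}
\|v_x-z_0\|_{L^4}^4+q(x)=p_*(x),\qquad x\in\R^n.
\end{equation}
Let $E\subset\cV$ be the range of $x\mapsto v_x$, and let $\Pi$ be the orthogonal projection of $H$ onto $E$. Define $\xi(v)$ by $\Pi v=v_{\xi(v)}$, and put $\xi(w)=\xi(w(T))$ for $w\in X$.

Let $\Lambda_0$ be the curl of a field in $C_c^\infty(\Omega)$, with $\nabla\Lambda_0={\rm diag}(1,1,-2)$ on $\omega$. Let $\sigma$ be the maximum of $1$ and the largest eigenvalue of the symmetric part of $\nabla\Lambda_0$. The form
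\[
D(v)=\int_\Omega\sigma|v|^2dx+(\Lambda_0,B(v))
\]
is nonnegative and vanishes on $E$. Hence $D(v)=D(v-\Pi v)$.

For $v\in V$, let $\mathcal Ev\in X$ minimize $\|Lw\|_Q$ subject to $w(T)=v$. Expanding in Stokes eigenfunctions, we find
\[
\mathfrak g(v):=\frac12\|L\mathcal Ev\|_Q^2+\frac{\gamma_T}2\|v\|^2=\|G^{1/2}v\|^2,\qquad G=\nu A(I-e^{-2\nu TA})^{-1}+\frac{\gamma_T}2I.
\]
So $\mathfrak g$ is equivalent to $\|\cdot\|_V^2$, and $GE\subset D(A)$. Let $q_2$ be the quadratic part of $q$. The forms
\[
\mathfrak h_t(v)=\mathfrak g(v-\Pi v)-\mathfrak g(v)+t\,q_2(\xi(v)),\qquad0\le t\le1,
\]
depend only on the orthogonal projection of $v$ onto $E+GE$. Choose $\mu>0$ such that $\mathfrak h_t(v)+\mu\|v\|^2\ge0$ for all these $t$.

Let $\Pi'$ be the orthogonal projection onto a finite-dimensional subspace of $D(A)$ that contains $E+GE$. We include so many Stokes eigenfunctions in it that $\mu\|v-\Pi'v\|^2\le\frac12\mathfrak g(v)$ on $V$. The form $\mathfrak h_t(v)+\mu\|\Pi'v\|^2$ is nonnegative and depends only on $\Pi'v$. It is therefore a finite sum of squares $(\phi,v)^2$ with $\phi\in D(A)\subset C(\overline\Omega)$. Since $\sigma\ge1$, Lemma \ref{cone}(b),(c) gives $\kappa>0$ such that
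\[
W_t(v):=\mathfrak h_t(v)+\mu\|\Pi'v\|^2+\int_\Omega(\kappa\sigma-\mu)|v|^2dx
\]
belongs to $\cK$ for $t=0$ and $t=1$. By convexity, $W_t\in\cK$ for all $t\in[0,1]$. Each $W_t$ is bounded on $H$.

Put $\Lambda=\kappa\Lambda_0$. For $w\in X$, with $v=w(T)$ and $v'=v-\Pi v$, define
\begin{align*}
R(w)&=\frac12\|Lw\|_Q^2+\frac{\gamma_T}2\|v\|^2+W_0(v)+(\Lambda,B(v))\\
&=\frac12\|L(w-\mathcal Ev)\|_Q^2+\mathfrak g(v')-\mu\|v'-\Pi'v'\|^2+\kappa D(v').
\end{align*}
Split $X=Y_1\oplus Y_2$, with $Y_1=\mathcal E(E)$ and $Y_2=\ker\xi$. The second expression shows that $R$ depends only on the $Y_2$-component and is coercive on $Y_2$.

Let $\Psi(w)=\|w(T)-z_0\|_{L^4}^4+q(\xi(w))$. By (\ref{embed}), $\Psi|_{Y_1}$ is $k$-flat. Since $\Psi\ge c|\xi|^4-C$, the polynomials $\Psi+mR$ are equicoercive. We apply Lemma \ref{persist}, fix a large $m$ and divide by it. This gives a $k$-flat polynomial $\frac12\|Lw\|_Q^2+\Theta(w(T))$, where
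\begin{equation}\label{Theta}
\Theta(v)=\frac{\gamma_T}2\|v\|^2+(g,v)+(\Lambda,B(v))+W(v)+c_0\|v-z_0\|_{L^4}^4,
\end{equation}
with $W=W_{1/m}$, $c_0>0$ and $g\in\cV$. All further uses of Lemma \ref{persist} have $Y_2=\{0\}$, and their corrections change only $g$.

\emph{Step 2: the nonlinear terms.} As $\epsilon\to0$, the polynomials
\[
\Phi_\epsilon(w)=\frac12\|Lw+\epsilon B(w)\|_Q^2+\frac{\gamma_u}2\epsilon^6\int_0^TF(w)\,dt+\Theta(w(T))
\]
converge to the one just found. Suppose $\Phi_\epsilon(w)\le C(1+|\xi(w)|)$. Since $\Theta(v)\ge c\|v\|_{L^4}^4-C$, we get $\|N(\epsilon w)\|_Q\le C\epsilon$ and $\int_0^TF(\epsilon w)\,dt\le C\epsilon^2$. By Lemma \ref{known}(a), $\|w\|_X\le C$. So Lemma \ref{persist} applies.

We fix a small $\epsilon$, replace $w$ by $w/\epsilon$ and multiply by $\epsilon^2$. After rescaling $g$, $c_0$, $z_0$ and $\xi$, we obtain a $k$-flat polynomial
\[
\frac12\|N(w)\|_Q^2+\frac{\gamma_u}2\int_0^TF(w)\,dt+\Theta(w(T)),
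\]
with $\Theta$ of the form (\ref{Theta}).

\emph{Step 3: the desired state.} By the definition of $\cK$ and Lemma \ref{cone}(a), the polynomial $\mathcal W(v)=W(v)+c_0\|v-z_0\|_{L^4}^4$ is a limit of sums $\frac{\gamma_u}2\sum p_iF_{Z_i}(v-z_i)$, where $z_i\in\{0,z_0\}$ and $\tau:=4\sum p_i\to0$. Consider
\begin{equation}\label{relaxed}
\int_0^{T-\tau}F(w)\,dt+\int_{T-\tau}^T\Big(\frac12F(w)+\sum_i\frac{p_i}\tau F_{Z_i}(w-z_i)\Big)dt.
\end{equation}
Bounded subsets of $X$ are equicontinuous with values in $L^4$, and $\mathcal W$ is a polynomial on $H\cap L^4$. Hence $\frac{\gamma_u}2$ times (\ref{relaxed}) converges to $\frac{\gamma_u}2\int_0^TF(w)\,dt+\mathcal W(w(T))$. Also, (\ref{relaxed}) is at least $\frac12\int_0^TF(w)\,dt$, so Lemma \ref{coer} gives equicoercivity of the full functionals. By Lemma \ref{persist}, we may make this replacement for one fixed sum.

Up to a constant, the integrand of (\ref{relaxed}) is at each time a convex combination of $F(w)$ and the $F(w-z_i\mp Z_i)$. Let $z(t)$ switch rapidly among $0$ and the fields $z_i\pm Z_i$, in these proportions. We smooth it on a set of times of small measure, keeping it bounded and making it vanish near $0$ and $T$. By equicontinuity, $\int_0^TF(w-z)\,dt$ converges to (\ref{relaxed}), up to a constant, as the switching becomes faster. Since $F(w-z)\ge2^{-7}F(w)-F(z)$, Lemmas \ref{coer} and \ref{persist} apply again, and we fix one such $z$.

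Finally, (\ref{dense}) and the same two lemmas allow us to replace $\Lambda$ by a nearby element of $\cS$.
\end{proof}

\subsection{Realization as a tracking problem}
Only the last term of (\ref{Phi}) prevents $\Phi$ from being a tracking functional. We generate that term by driving the fluid quickly along a path from $0$ to $\Lambda$.

Let $\eta:[0,1]\to\cS$ be continuous and piecewise affine, with $\eta(0)=0$ and $\eta(1)=\Lambda$. Extend it by zero to the left. On $(-\infty,1)$, its second derivative is a finite sum of Dirac masses. By the definition of $\cS$, we may take these masses to be $-\frac{\gamma_u}2F'(Z_i)\in\cV$ with $Z_i\in\cV$, $i=1,\dots,I$. They sit at points $\theta_i\in[0,1)$, with repetitions allowed.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi^7=1$. For small $\delta>0$, set
\[
\tau=\delta^7,\qquad t_i=T-\delta+\delta\theta_i+i\tau,\qquad Z(t)=(\delta\tau)^{-1/7}\sum_i\chi\Big(\frac{t-t_i}\tau\Big)Z_i.
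\]
The summands have disjoint supports in $(T-\delta,T)$, where $z=0$. Define $U$ by
\begin{equation}\label{U}
U_{tt}=-\frac{\gamma_u}2F'(Z),\qquad U=0\ \mbox{ for }t\le T-\delta.
\end{equation}
Then $U$ is smooth and takes values in a finite-dimensional subspace of $\cV$ that does not depend on $\delta$. As $\delta\to0$,
\begin{equation}\label{small}
U(T-\delta+\delta\,\cdot)\to\eta\ \mbox{ in }W^{1,1}(0,1),\qquad\int_0^T\|Z\|_{C^1}^j\,dt\le C\delta^{1/7}\quad(1\le j\le6).
\end{equation}

\begin{theorem}\label{kick}
Let $\Phi$ be as in Lemma \ref{model}, and let $\eta$ be a path as above. Along a sequence $\delta\to0$, there are fields $u_T\in\cV$ such that, with $u_d=z+U+Z$, the polynomial $w\mapsto\cJ(U+w)$ is $k$-flat on $X$. Its minimizer and null direction converge in $X$ to those of $\Phi$.
\end{theorem}
\begin{proof}
Let $g_\eta=\nu A\Lambda+\int_0^1B'(\eta)^*\eta'\,d\theta$, which lies in $H\cap H^1\subset D(A^{1/5})$. As $\cV$ is dense in $V$, it is dense in $D(A^{1/5})$. Choose $g_\delta\in\cV$ with
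\begin{equation}\label{gdelta}
g_\delta\to g-g_\eta\quad\mbox{in }D(A^{1/5}),
\end{equation}
and put $u_T=U(T)+\gamma_T^{-1}(U_t(T)-g_\delta)$. We have
\[
N(U+w)=U_t+\mathcal H(w),\qquad\mathcal H(w)=N(w)+B'(U)w+\nu AU+B(U).
\]
By (\ref{U}), $\langle U_t,w_t\rangle=(U_t(T),w(T))+\frac{\gamma_u}2\langle F'(Z),w\rangle$. Therefore, up to a constant, $\cJ(U+w)$ equals
\begin{align}
\Phi_\delta(w)={}&\frac12\|\mathcal H(w)\|_Q^2+\langle U_t,\nu Aw+B'(U)w+B(w)\rangle+\frac{\gamma_T}2\|w(T)\|^2+(g_\delta,w(T))\nonumber\\
&+\frac{\gamma_u}2\int_0^T\big[F(w-z-Z)-F(Z)+(F'(Z),w)\big]dt.\label{Phidelta}
\end{align}

The following limits are uniform on bounded subsets of $X$. First, $\|\mathcal H(w)-N(w)\|_Q=O(\delta^{1/2})$. Next, by (\ref{small}) and equicontinuity, the second term of (\ref{Phidelta}) tends to $(g_\eta,w(T))+(\Lambda,B(w(T)))$. In the last integral, the terms of degree $7$ and $8$ in $Z$ cancel. By (\ref{small}), that integral tends to $\int_0^TF(w-z)\,dt$. Thus $\Phi_\delta\to\Phi$.

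For equicoercivity we use the inequality
\begin{equation}\label{uc}
F(w-Z)-F(Z)+(F'(Z),w)\ge cF(w),
\end{equation}
with an absolute constant $c>0$. To prove it, let $M(v)=\|v\|_{L^4}^4$. The left side equals
\[
\big(M(Z-w)-M(Z)\big)^2+2M(Z)\int_\Omega\big((|w|^2-2Z\cdot w)^2+2|Z|^2|w|^2\big)dx,
\]
and the integral is at least $M(w)/3$. The second summand gives (\ref{uc}) when $\|Z\|_{L^4}\ge\|w\|_{L^4}/3$. The first gives it otherwise.

Since $z$ and $Z$ have disjoint supports in time, the last integral in (\ref{Phidelta}) is at least $c\int_0^TF(w)\,dt-C$. The second term of (\ref{Phidelta}) is at least $-C(1+\sup_t\|w(t)\|^2)$, because $U_t$ is bounded in $L^1(C^2)$. By Lemma \ref{coer}, the $\Phi_\delta$ are equicoercive. We apply Lemma \ref{persist} and absorb its correction into $g_\delta$. This preserves (\ref{gdelta}).
\end{proof}

\section{Distance between the optimality systems of the Navier-Stokes-$\alpha$ and Navier-Stokes models}
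Take the desired states of Theorem \ref{kick}. Let $w$ and $y$ be the minimizer and the null direction of $\Phi_\delta$, and set
\[
u=U+w,\qquad f=N(u),\qquad h=N'(u)y.
\]
Then $(u,f)$ is the unique optimal pair of $(P_0)$, and $j_0''(f)h=0$. The effect of the $\alpha$-model in this degenerate direction is measured by
\[
\mathfrak p=r_0'(f)h.
\]
Since $u_T\in V$, the adjoint state depends smoothly on the control, with values in $\W$. By (\ref{grad}), $\lambda_f=-f$, and its derivative in the direction $h$ is $-h$. The formula for $r_0$ in Lemma \ref{expand} now gives
\begin{equation}\label{push}
\mathfrak p=\langle Lu,Ah\rangle+\langle Ly,Af\rangle+\int_0^T\big[b(u,Au,h)+b(y,Au,f)+b(u,Ay,f)\big]dt.
\end{equation}

\begin{lemma}\label{drift}
The path $\eta$ and the number $\delta$ can be chosen so that $\mathfrak p\ne0$.
\end{lemma}
\begin{proof}
We fix $\eta$ and compute the limit of $\mathfrak p$ as $\delta\to0$. By Theorem \ref{kick}, $w\to\bar w$ and $y\to\bar y$ in $X$. These limits are determined by $\Phi$, so they do not depend on $\eta$. Put $v=\bar y(T)$. Then $v\ne0$, since $\xi_1(\bar y)=1$.

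\emph{Step 1: bounds uniform in $\delta$.} Write $f=U_t+\tilde f$, with $\tilde f=\mathcal H(w)$. Then $\tilde f\to N(\bar w)$ and $h\to N'(\bar w)\bar y$ in $L^2(H)$. By Lemma \ref{known}(b), the equations $\Phi_\delta'(w)=0$ and $\Phi_\delta''(w)y=0$ read
\begin{align}
-\tilde f_t+\nu A\tilde f+B'(u)^*\tilde f&=-G_1,&\tilde f(T)&=-\gamma_Tw(T)-g_\delta,\label{eqf}\\
-h_t+\nu Ah+B'(u)^*h&=-G_2-B'(y)^*\tilde f,&h(T)&=-\gamma_Ty(T),\label{eqh}
\end{align}
where
\begin{align*}
G_1&=\nu AU_t+B'(u)^*U_t+\frac{\gamma_u}2P\big[F'(w-z-Z)+F'(Z)\big],\\
G_2&=B'(y)^*U_t+\frac{\gamma_u}2P\big[F''(w-z-Z)y\big].
\end{align*}
The fields $u,w,y$ are bounded in $L^\infty(V)\cap L^4(L^\infty)$, and the two brackets have degree at most six in $Z$. By (\ref{small}), $G_1$ and $G_2$ are bounded in $L^1(H)$. Lemma \ref{known}(b) bounds $\tilde f$ in $L^\infty(H)\cap L^2(V)$. Hence $B'(y)^*\tilde f$ is bounded in $L^{4/3}(H)$, and $h$ is also bounded in $L^\infty(H)\cap L^2(V)$.

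We now use the equations $Lw=\tilde f-\nu AU-B(u)$ and $Ly=h-B'(u)y$. By (\ref{tri}) and Lemma \ref{known}(c), a bound for $w,y$ in $X_p$ implies a bound in $X_{2p}$. So $w$ and $y$ are bounded in every $X_p$. By interpolation,
\begin{equation}\label{strong}
w\to\bar w,\quad y\to\bar y\qquad\mbox{in every }X_p,\ p<\infty,\mbox{ and in }C([0,T];D(A^{4/5})).
\end{equation}

As $H^1\cap L^\infty$ is an algebra, (\ref{small}) and (\ref{strong}) show that $G_1,G_2$ are bounded in $L^1(H\cap H^1)\subset L^1(D(A^{1/5}))$. The final values in (\ref{eqf})--(\ref{eqh}) are bounded in $D(A^{1/5})$. We estimate their contributions to Duhamel's formula by
\[
\|Ae^{-\nu tA}\phi\|\le Ct^{-4/5}\|A^{1/5}\phi\|,\qquad t^{-4/5}\in L^{8/7}(0,T).
\]
The terms $B'(u)^*\tilde f$, $B'(u)^*h$ and $B'(y)^*\tilde f$ are bounded in $L^{4/3}(H)$, and Lemma \ref{known}(c) applies to them. We conclude that $\tilde f$ and $h$ are bounded in $L^{8/7}(D(A))$. So they converge weakly in that space.

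\emph{Step 2: the limit of $\mathfrak p$.} Insert $Lu=U_t+(\nu AU+Lw)$ and $f=U_t+\tilde f$ in (\ref{push}). We have $U\to0$ in $L^p(D(A))$ for every $p<\infty$. By (\ref{tri}), (\ref{strong}) and the weak convergence just proved, the terms without $U_t$ converge to a limit that depends only on $\bar w$ and $\bar y$. Since $Ly=h-B'(u)y$, the remaining terms are
\begin{equation}\label{rest}
\int_{T-\delta}^T\big[(AU_t,\,2h-B'(y)u)+b(y,Au,U_t)+b(u,Ay,U_t)\big]dt.
\end{equation}
Write $t=T-\delta+\delta\theta$. Uniformly in $\theta\in[0,1]$, we have $u(t)\to\bar w(T)+\eta(\theta)$ and $y(t)\to v$ in $D(A^{4/5})$. For $\phi\in\cV$, the form
\[
b(v_1,Av_2,\phi)=\big(A^{1/5}(\phi\cdot\nabla v_1-v_1\cdot\nabla\phi),A^{4/5}v_2\big)
\]
extends continuously to $v_1,v_2\in D(A^{4/5})$. So we can pass to the limit in the terms of (\ref{rest}) that do not contain $h$.

To treat $h$, test (\ref{eqh}) with $\phi\in\cV$ and integrate over $(t,T)$. Apart from $h_t$ and $B'(y)^*U_t$, all terms contribute $O(\delta^{1/7})$. Hence, uniformly in $\theta$,
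\[
(h(t),\phi)\to-\gamma_T(v,\phi)+(\eta(\theta)-\Lambda,B'(v)\phi).
\]
This suffices, because $AU_t$ takes values in a fixed finite-dimensional subspace of $\cV$. In the limit of (\ref{rest}), the terms that contain $\eta'$ but not $\eta$ depend on the path only through its endpoint $\Lambda$. We have proved that
\begin{equation}\label{limit}
\mathfrak p\to\mathfrak p_0+\int_0^1\beta(\eta',\eta)\,d\theta,
\end{equation}
where $\mathfrak p_0$ is independent of $\eta$ and
\[
\beta(\phi_1,\phi_2)=2(\phi_2,B'(v)A\phi_1)-(A\phi_1,B'(v)\phi_2)+b(v,A\phi_2,\phi_1)+b(\phi_2,Av,\phi_1).
\]

\emph{Step 3: $\beta$ is not symmetric.} Since $v\ne0$, there are a unit vector $e$ and a scalar $\zeta\in C_c^\infty(\Omega)$ with $\int(v\cdot e)\zeta^2dx\ne0$. Take a unit vector $e'\perp e$, and for large $\ell$ set
\[
\phi_1=\ell^{-1}\curl\big(\zeta\sin(\ell e\cdot x)\,e'\big),\qquad\phi_2=-\ell^{-1}\curl\big(\zeta\cos(\ell e\cdot x)\,e'\big).
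\]
The derivatives of order $j$ of $\phi_i$ are $O(\ell^j)$, and those of $A\phi_i-\ell^2\phi_i$ are $O(\ell^{j+1})$. Moreover,
\[
I_\ell:=(v\cdot\nabla\phi_1,\phi_2)=-\frac\ell2\int_\Omega(v\cdot e)\zeta^2dx+o(\ell).
\]
Up to $O(\ell^2)$, the first three terms of $\beta(\phi_1,\phi_2)$ are $2\ell^2I_\ell$, $\ell^2I_\ell$ and $-\ell^2I_\ell$. The fourth is $(\nabla(\phi_1\cdot\nabla\phi_2-\phi_2\cdot\nabla\phi_1),\nabla v)=O(\ell^2)$. Exchanging the two fields changes the sign of $I_\ell$. Hence
\[
\beta(\phi_1,\phi_2)-\beta(\phi_2,\phi_1)=4\ell^2I_\ell+O(\ell^2),
\]
which is nonzero for large $\ell$. By (\ref{dense}), there are also $\phi_1,\phi_2\in\cS$ for which this difference is nonzero.

Now compare the polygonal paths $0\to\Lambda$ and $0\to\phi_1\to\phi_2\to0\to\Lambda$. Their limits in (\ref{limit}) differ by $\frac12\big(\beta(\phi_2,\phi_1)-\beta(\phi_1,\phi_2)\big)\ne0$. So at least one of the two limits is nonzero. For that path, $\mathfrak p\ne0$ when $\delta$ is small.
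\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^3$ be a smooth bounded domain, let $\nu,T,\gamma_u,\gamma_T,\gamma_f>0$, and let $u_0=0$. For every integer $k\ge2$ there are a solenoidal $u_d\in C_c^\infty(\Omega\times(0,T])$ and a field $u_T\in\cV$ with the following properties.
\begin{enumerate}
\item[(a)] Problem $(P_0)$ has a unique global optimal solution $(\bar u,\bar f)$. Near $\bar f$ we have $j_0(f)-j_0(\bar f)\ge c\|f-\bar f\|_Q^{2k}$, and this fails for every smaller exponent.
\item[(b)] $\|S_\alpha\bar f-\bar u\|_Q=O(\alpha^2)$ and $\min j_\alpha-\min j_0=O(\alpha^2)$.
\item[(c)] There are nonzero fields $u_*,f_*\in L^2(H)$ such that, for every choice of global optimal solutions $(u_\alpha,f_\alpha)$ of $(P_\alpha)$,
\[
\alpha^{-2/(2k-1)}\big(u_\alpha-\bar u,\ f_\alpha-\bar f,\ \lambda_\alpha-\bar\lambda\big)\longrightarrow\big(u_*,\ f_*,\ -\gamma_ff_*\big)\quad\mbox{in }L^2(Q)\mbox{ as }\alpha\to0^+.
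\]
Here $\lambda_\alpha$ and $\bar\lambda$ are the adjoint states. The same limit holds for every family of critical points $f_\alpha$ of $j_\alpha$ that converges to $\bar f$ in $L^2(Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta$ and $\delta$ as in Lemma \ref{drift}, and take the desired states of Theorem \ref{kick}. Denote the unique optimal pair by $(\bar u,\bar f)$. We translate the curve of Definition \ref{flat} by $U$ and shift its parameter, so that
\[
\cc(0)=\bar u,\qquad\cc'(0)=y,\qquad\xi_1(\cc(s)-\bar u)=s.
\]
Then $\varphi=\cJ\circ\cc$ satisfies $\varphi'(s)=(c_1+o(1))s^{2k-1}$, with $c_1>0$.

The inequality in (a) follows from (\ref{growth}). The controls $N(\cc(s))$ show that its exponent is optimal. By Lemma \ref{compact}, the optimal controls of $(P_\alpha)$ converge to $\bar f$. Since $u_T\in V$, Lemma \ref{expand} then gives (b).

To prove (c), let $f_\alpha\to\bar f$ be critical points of $j_\alpha=j_0+\alpha^2r_\alpha$. Put $v_\alpha=S_0f_\alpha$ and $s_\alpha=\xi_1(v_\alpha-\bar u)$. Then $v_\alpha\to\bar u$ in $X$, and
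\begin{equation}\label{crit}
\cJ'(v_\alpha)=-\alpha^2\,r_\alpha'(f_\alpha)\circ N'(v_\alpha).
\end{equation}
The right side is $O(\alpha^2)$. The functional $\cJ'(\cc(s_\alpha))$ vanishes on $\ker\xi_1$, and near $\bar u$ the Hessian of $\cJ$ is coercive on this space. Since $v_\alpha-\cc(s_\alpha)\in\ker\xi_1$, we obtain
\[
\|v_\alpha-\cc(s_\alpha)\|_X\le C\alpha^2.
\]
Apply (\ref{crit}) to $\cc'(s_\alpha)$, and expand the left side around $\cc(s_\alpha)$. The linear term vanishes by (\ref{curve}). On the right side we use Lemma \ref{expand}. This gives
\[
\varphi'(s_\alpha)+O(\alpha^4)=-\alpha^2(\mathfrak p+o(1)).
\]
Consequently,
\[
\alpha^{-2/(2k-1)}s_\alpha\to s_*:=-(\mathfrak p/c_1)^{1/(2k-1)}\ne0.
\]
In particular $\alpha^2=o(s_\alpha)$. It follows that $v_\alpha-\bar u=s_\alpha(y+o(1))$ in $X$, and so $f_\alpha-\bar f=s_\alpha(h+o(1))$ in $L^2(H)$. By Lemma \ref{expand}, $\|u_\alpha-v_\alpha\|_Q=O(\alpha^2)$.

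This proves the limits of the states and controls, with $u_*=s_*y$ and $f_*=s_*h$. Both are nonzero, since $\xi_1(y)=1$ and $N'(\bar u)$ is injective. When the normalization $\gamma_f=1$ is undone, the adjoint states are $\lambda_\alpha=-\gamma_ff_\alpha$ and $\bar\lambda=-\gamma_f\bar f$. This gives the third limit.
\end{proof}

\begin{remark}
Theorem \ref{main} shows that the exponent in Theorem \ref{holder} cannot be chosen independently of the desired states, even if these are smooth and the optimal solution is unique. Since the limits in (c) are strong and nonzero, the rate does not improve in any negative Sobolev norm. The desired states that we construct depend on $k$, and the proof gives no bound on their size.
\end{remark}

\end{document}
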